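# How Tamper-Proof Can a Parliament Be? A Sharp Square-Root Law for Strategic Campaigns in Random Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A campaign that persuades a few voters can win far more seats than their number warrants, especially if there are many districts or an electoral threshold. We determine how much of this effect the design of the electoral system can prevent. We consider $q$ equal districts, each with a fixed number of seats, a fixed number $m$ of lists, and independent, uniformly random vote shares. A briber backs one list per district and may move $B$ quotas of votes, where $1\ll B\ll q$. We show that under *every* system that denies seats to lists below some fixed positive vote share, almost every choice of lists can gain $(1-o(1))\sqrt{\mu qB}$ seats with high probability, where $\mu=2(m-1)/m$. The constant is best possible: an explicit system with a public random seed attains it as that vote share tends to zero. Any fixed rule of this kind applied district by district concedes at least $\sqrt2$ times as many seats. Thus coordinating the districts can double the price of seats, and cannot do more. For nationwide thresholds, with small parties' shares drawn at random around the threshold, we show that a small fraction $\varepsilon$ of the votes gains a random coalition a fraction $\Omega(\sqrt\varepsilon)$ of the seats in root mean square, even if wasted votes are transferred.

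## 1 Introduction

Seats in a parliament are indivisible, so every electoral system has to round. A list that narrowly misses a seat can obtain it with very few extra votes. An agent who may choose where to campaign will look for exactly these opportunities.

Bredereck et al. [5] study such *strategic campaigns* for divisor methods, the largest-remainder method, and first-past-the-post. They compute optimal campaigns in polynomial time, and their experiments expose two weaknesses. First, seats are cheaper when there are more districts. Second, for some values of the threshold, bribing $0.25\%$ of the voters yields up to $12.5\%$ of the seats. They ask how the system could be modified to resist campaigns, and they propose a *second-chance mode* in which finding an optimal campaign is NP-hard.

Worst-case hardness does not tell us whether profitable campaigns usually exist. This leaves a basic question open. Are the two weaknesses flaws of the rules in use, or does every electoral system have them? In the latter case, which system resists best?

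Counting close races does not answer this. A system may let the seats in one district depend on the votes in all districts. It can then move its decision boundaries away from the observed votes, or make a gain in one place trigger a loss in another. We show that this helps, and we determine by how much.

**Related Work.** The algorithmic study of bribery goes back to Faliszewski et al. [8]. Besides [5], work on parliaments includes that of Barr et al. [2] on bribery for coalitions, and that of Delemazure et al. [6] on rules that transfer votes cast for parties below a threshold. Raducha et al. [17] compare the susceptibility of common systems by simulation. For committee elections, Faliszewski et al. [7] study the worst-case effect of a single change to a ballot, and Kehne et al. [11] design randomized rules whose output distribution is stable under such changes.

For single-winner elections, Mossel et al. [15] and Xia [19] estimate the probability that a coalition can change the outcome. Statements about all rules include the quantitative Gibbard–Satterthwaite theorem [16] and the optimality of majority against adversarial changes, which follows from Harper's inequality (see Heilman [10]). We are not aware of a corresponding result for the number of seats gained in a parliament.

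High-dimensional rounding has been studied by Kindler et al. [12], for random perturbations, and by Vander Woude et al. [18], who count the outputs reachable from a worst-case input. Our potential argument is inspired by the use of mean width to bound the movement of the Steiner point in convex body chasing [4]. Our optimal system builds on Grimmett's cumulative rounding [9].

**Our Contribution.** Our results on districts assume fixed numbers of lists and seats per district, and independent, uniformly random vote shares. Our only axiom is a *barrier*: lists below some fixed positive share of their district's votes get no seat there. The briber backs a *slate*, that is, one list per district. The budget $B$ is measured in quotas (votes per seat), and we take $1\ll B\ll q$.

Our main result, Theorem 1, is that under every system with a barrier, a random slate can gain $(1-o(1))\sqrt{\mu qB}$ seats with high probability. We assume neither proportionality, monotonicity, neutrality, nor efficient computability. In terms of shares, a small fraction $\varepsilon$ of the votes buys a fraction $\sqrt{\mu\varepsilon/k}$ of the seats when districts have $k$ seats. Up to a constant factor, the bound extends to independent districts whose vote densities are bounded from below (Corollary 1). It cannot extend to *every* slate (Example 3).

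Theorem 2 shows a similar law for nationwide thresholds, when the small parties' shares are random around the threshold and the coalition is random. It covers the second-chance mode of [5].

Finally, we introduce the *maximum-margin mode*, which matches the constant of Theorem 1 as its barrier tends to zero (Theorem 3). The best that a fixed district-by-district rule can achieve is $\sqrt{2\mu qB}$ (Proposition 1 and Theorem 3). So for $\sqrt q\ll\ell\ll q$, the highest price that a system can charge for $\ell$ seats is asymptotically $\ell^2/(\mu q)$ quotas, twice the best district-by-district price. In this model, the decline of prices with the number of districts observed in [5] is therefore unavoidable.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$, and $\{t\}$ denotes the fractional part of $t$. Fix integers $m\ge2$ and $k\ge1$, and let

$$\Delta=\Big\{w\in\mathbb R^m_{\ge0}:\sum_i w_i=k\Big\},\qquad \mu=\frac{2(m-1)}m\in[1,2).$$

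For a vector or matrix $z$, let $\|z\|$ be half the sum of the absolute values of its entries. Gradients on $\Delta$ are taken within its affine hull, and $\|\cdot\|_*$ is the dual norm on the space of zero-sum vectors. Volume and surface integrals in $\Delta$ are divided by the volume of $\Delta$.

### 2.1 Useful Tools

Let $Z$ be a function of independent random variables $a_1,\dots,a_q$. We use four standard inequalities.

* *Efron–Stein* [3]. If $Z_j$ does not depend on $a_j$, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$.
* *McDiarmid* [3]. If changing one $a_j$ changes $Z$ by at most $d$, then $\Pr(|Z-\mathbb EZ|\ge t)\le2e^{-2t^2/(qd^2)}$.
* *Dvoretzky–Kiefer–Wolfowitz (DKW)* [14]. Take at most $q$ independent samples from a distribution on the line or the circle. With probability at least $1-2e^{-t^2/(2q)}$, every interval or arc contains its expected number of samples up to an error of $t$.
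* *Contraction* [13, (4.20)]. Let $\sigma_j$ be independent uniform signs, let $\chi_j$ be $1$-Lipschitz with $\chi_j(0)=0$, and let $F$ be convex and nondecreasing. For every finite set $Y$ of vectors, $\mathbb EF(\max_{y\in Y}\sum_j\sigma_j\chi_j(y_j))\le\mathbb EF(\max_{y\in Y}\sum_j\sigma_jy_j)$.

The *total variation* $\operatorname{TV}(F)$ of $F\in L^1(\Delta)$ is the supremum of $\int F\operatorname{div}\xi$ over smooth vector fields $\xi$ with $\|\xi\|\le1$ and compact support in the relative interior of $\Delta$. We need the following facts [1, Chapters 3 and 4].

* **(V1)** $\operatorname{TV}$ is subadditive and lower semicontinuous in $L^1$. For Lipschitz $F$ it equals $\int\|\nabla F\|_*$.
* **(V2)** We have $\int|F-\int F|=O(\operatorname{TV}(F))$. A sequence with bounded $L^1$ norms and bounded total variations has a subsequence that converges in $L^1$.
* **(V3)** A function $u$ of finite total variation that takes finitely many values has derivative $(u^+-u^-)\otimes\nu$ times the surface measure on its jump set. Here $\nu$ is the unit normal and $u^\pm$ are the values on the two sides. The Gauss–Green formula holds for $u$.

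### 2.2 Electoral Systems

There are $q$ districts of equal population, each with $m$ lists and $k$ seats. Votes are divisible and are measured in quotas. A *profile* is thus a point $v\in\Delta^q$, where $v_{ji}$ is the fair share of list $i$ in district $j$. A *parliament* is a point $x\in(\Delta\cap\mathbb Z^m)^q$.

**Definition 1 (system, barrier).** A *system* is a Borel map $f$ from profiles to parliaments. It has *barrier* $\eta>0$ if $v_{ji}\le\eta$ implies $f(v)_{ji}=0$.

A system may depend on a random seed, which is published before the campaign starts. It is *district-wise* if it applies one rule $f_0:\Delta\to\Delta\cap\mathbb Z^m$ in every district, possibly with independent, identically distributed seeds.

All methods of [5] have a barrier. The strongest list has at least $k/m$ quotas, so any $\eta<k/m$ works for first-past-the-post, and any $\eta<kd_1/(md_k)$ works for a divisor sequence $d_1<\dots<d_k$. Under the largest-remainder method, a remainder below $1/m$ never earns a seat. A legal threshold in each district also gives a barrier. Rules with ranked ballots, such as the second-chance mode, become systems once we fix one ranking for the supporters of each list. This only restricts the briber.

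### 2.3 Strategic Campaigns and Their Gain

A *slate* is a vector $a\in[m]^q$. It holds $x(a)=\sum_jx_{j,a_j}$ seats in parliament $x$. Turning $v$ into $v'$ requires moving $\|v'-v\|$ quotas of votes, so we define

$$\operatorname{gain}_B(v,a)=\max_{\|v'-v\|<B}f(v')(a)-f(v)(a).$$

This is the optimization version of multi-district apportionment bribery [5].

Unless stated otherwise, $v$ and $a$ are independent and uniformly random. For $v$, this is the impartial anonymous culture in each district. If ballot positions are drawn by lot in each district and the system sees only positions, then the lists of any given party form a uniformly random slate.

**Example 1 (majority).** Let $m=2$ and $k=1$, and give each seat to the local majority. In about $qr$ districts, the slate's list loses but would win if $r$ quotas were moved. The $\ell$ cheapest seats thus cost about $\ell^2/(2q)$, and the gain is about $\sqrt{2qB}$.

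We say that a statement holds *typically* if there is a constant $c>0$ such that, for all $q$ and all $0<B\le cq$, it holds with probability at least $1-2e^{-cB}$. The constant may depend on $m$, $k$, $\eta$, and an accuracy parameter $\gamma\in(0,1)$. It does not depend on the system unless we say so. By decreasing $c$, we may combine boundedly many typical statements. When proving one, we may also assume that $B$ exceeds any given constant.

## 3 Arbitrary Electoral Systems

We first show that the decision boundaries within one district cannot be small. We then show that a briber can profit from the boundaries of all districts at once.

### 3.1 Single-District Case

**Lemma 1.** *Let $\eta>0$, and let $u:\Delta\to\Delta\cap\mathbb Z^m$ be measurable, with $u_i(w)=0$ for almost all $w$ with $w_i\le\eta$. Then $\frac1m\sum_i\operatorname{TV}(u_i)\ge\mu$.*

*Proof.* We may assume that the sum is finite. By (V3), integrating over the jump set,

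$$\sum_i\operatorname{TV}(u_i)=2\int\|u^+-u^-\|\,\|\nu\|_*\ \ge\ 2\int\langle u^+-u^-,\nu\rangle .$$

The last integral is the total divergence of $u$. On the facet $w_i=0$, the trace of the field $u(w)-w$ has $i$-th coordinate zero, so it is tangent to that facet. By Gauss–Green, $u$ has the same total divergence as the identity, namely $m-1$. ∎

As a warm-up, this settles district-wise systems.

**Proposition 1.** *Under a district-wise system with barrier $\eta$, typically $\operatorname{gain}_B\ge(1-\gamma)\sqrt{2\mu qB}$. Here $c$ may depend on the rule $f_0$.*

*Proof.* For $l\in[k]$, let $A_{il}=\{w:f_0(w)_i\ge l\}$. For each $l$ with $v_j\notin A_{a_j,l}$, say that district $j$ makes an *offer* at price $\operatorname{dist}(v_j,A_{a_j,l})$. Any $\ell$ offers of total price less than $B$ yield a gain of at least $\ell$.

For every Borel set $A$, we have

$$\liminf_{r\to0}\tfrac1r\operatorname{vol}\{w\notin A:\operatorname{dist}(w,A)<r\}\ge\operatorname{TV}(\mathbf 1_A).$$

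Indeed, the left side is infinite if $\bar A\setminus A$ has positive volume. Otherwise, apply (V1) to $(1-\operatorname{dist}(\cdot,A)/r)_+$. Now $f_0(\cdot)_i=\sum_l\mathbf 1_{A_{il}}$. By Lemma 1 (and Fatou's lemma, if there are seeds), the expected number of offers below price $r$ in one district is at least $(1-\gamma)\mu r$ for all $r$ up to some $r_0>0$.

By DKW, typically there are at least $(1-\gamma)\mu qr-\gamma\sqrt{qB}$ offers below price $r$, simultaneously for all $r\le r_0$. For $\ell\le2\sqrt{qB}$ and small $B/q$, the $\ell$ cheapest offers therefore cost less than

$$\frac{(\ell+1+\gamma\sqrt{qB})^2}{2(1-\gamma)\mu q}.$$

Taking the largest $\ell$ for which this is at most $B$, and rescaling $\gamma$, proves the claim. ∎

For general systems, we need a version of Lemma 1 that tolerates weights and occasional violations. Call a pair $(w,u)\in\Delta\times\{0,\dots,k\}^m$ *faulty* if $\sum_iu_i\ne k$, or if $u_i>0$ and $w_i\le\eta/2$ for some $i$.

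**Lemma 2.** *There is $K=K(m,k,\eta,\gamma)$ such that, for all bounded measurable $\psi:\Delta\to[0,\infty)$ and all measurable $u:\Delta\to\{0,\dots,k\}^m$,*

$$(1-\gamma)\mu\int\psi\ \le\ \frac1m\sum_i\operatorname{TV}(\psi u_i)+K\operatorname{TV}(\psi)+K\int_{\{w\,:\,(w,u(w))\text{ faulty}\}}\psi .$$

*Proof.* Suppose that for every $n$, some pair $(\psi^n,u^n)$ violates the inequality with $K=n$. Scale so that $\int\psi^n=1$. Then $\operatorname{TV}(\psi^n)\to0$, so $\psi^n\to1$ in $L^1$ by (V2). Moreover, $\frac1m\sum_i\operatorname{TV}(\psi^nu^n_i)<(1-\gamma)\mu$. Along a subsequence, $\psi^nu^n$ thus converges in $L^1$ and almost everywhere to some $u$, and $\psi^n\to1$ almost everywhere. Hence $u^n\to u$ almost everywhere, and $u$ is integer-valued.

The integral of $\psi^n$ over the faulty set of $u^n$ tends to zero, and so does the volume of that set. So $u$ is almost nowhere faulty, and Lemma 1 applies to it with $\eta/2$. But (V1) gives $\frac1m\sum_i\operatorname{TV}(u_i)\le(1-\gamma)\mu$, a contradiction. ∎

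### 3.2 Multi-District Case

We now state our main result.

**Theorem 1.** *For all $m,k,\eta,\gamma$ there is $c>0$ such that the following holds for every $q$, every system with barrier $\eta$, and every $0<B\le cq$. For a uniformly random profile and slate,*

1. *$\operatorname{gain}_B\ge(1-\gamma)\sqrt{\mu qB}$ with probability at least $1-2e^{-cB}$, and*
2. *$\mathbb E[\operatorname{gain}_B^2]\ge(1-\gamma)\mu qB/2$.*

The proof of Proposition 1 breaks down here, since accepting one offer may destroy all others. Instead of constructing a campaign, we study the set of parliaments that the briber can afford. This set assigns an integer *marginal value* to every list. As the votes in one district vary, its marginal values behave almost like an apportionment, so by Lemma 2 they change often. They must then also change often as the budget grows. Finally, we charge these changes to a potential that is roughly the square of the average gain.

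**Affordable parliaments.** For $x$ in the range of $f$, let $d_x(v)=\operatorname{dist}(v,f^{-1}(x))$. This function is $1$-Lipschitz. A budget $b>0$ affords exactly the set $S_b(v)=\{x:d_x(v)<b\}$. For a nonempty set $S$ of parliaments, let

$$h_S(a)=\max_{x\in S}x(a)-\frac{qk}m,\qquad W(S)=\mathbb E_a\,h_S(a).$$

Every parliament satisfies $\mathbb E_ax(a)=qk/m$. Hence $W(S_B(v))=\mathbb E_a\operatorname{gain}_B(v,a)$.

Write $x(a_{-j})=x(a)-x_{j,a_j}$. The *marginal value* of list $i$ in district $j$ is

$$u^S_{ji}(a)=\max_{x\in S}\big(x(a_{-j})+x_{ji}\big)-\max_{y\in S}y(a_{-j}).$$

It is an integer and does not depend on $a_j$. If $x$ attains the first maximum and $y$ attains the second, then

$$y_{ji}\le u^S_{ji}(a)\le x_{ji}.\tag{1}$$

**Lemma 3.** *Let $0<b\le B$ and $S=S_b(v)$. The expected number, over $a$, of districts $j$ for which $(v_j,u^S_j(a))$ is faulty is at most $mW(S)+2mkB/\eta$.*

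*Proof.* Let $x^a\in S$ maximize $x(a)$. By (1), we have $\sum_iu^S_{ji}\ge k$ and $u^S_{j,a_j}(a)\le x^a_{j,a_j}$. The expected number of faults of the first kind is therefore at most

$$\sum_j\mathbb E_a\Big[\sum_iu^S_{ji}-k\Big]=m\,\mathbb E_a\sum_ju^S_{j,a_j}-qk\le mW(S).$$

In the same way, the expected number of faults of the second kind is at most $m\,\mathbb E_a\sum_{j:\,v_{j,a_j}\le\eta/2}x^a_{j,a_j}$. Because of the barrier, each nonzero term requires spending more than $\eta/2$ in its district. So there are at most $2B/\eta$ such terms, and each is at most $k$. ∎

**The potential.** Let $\Lambda=12k\sqrt{mq}$, and define

$$\Phi_0(S)=\mathbb E_ah_S^2-\frac1m\sum_{j,i}\mathbb E_a\Big(u^S_{ji}-\frac km\Big)^2,\qquad\Phi(S)=\Phi_0(S)+\Lambda W(S).$$

Both vanish on singletons, where $h_S$ is a sum of independent centered terms. Apply Efron–Stein to $h_S$ with $Z_j=\max_{y\in S}y(a_{-j})-(q-1)k/m$. Since $h_S-Z_j=u^S_{j,a_j}-k/m$, this gives

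$$\Phi_0(S)\le W(S)^2.\tag{2}$$

The next lemma uses the indivisibility of seats to bound the changes of the marginal values.

**Lemma 4.** *Let $S'=S\cup\{x\}$ with $x\notin S$. Let $\theta=h_{S'}-h_S$ and $D=\frac1m\sum_{j,i}\mathbb E_a|u^{S'}_{ji}-u^S_{ji}|$. Then*

$$D\ \le\ \Phi_0(S')-\Phi_0(S)+\mathbb E_a\theta^2\ \le\ \Phi(S')-\Phi(S).$$

*In particular, $\Phi$ is nonnegative and nondecreasing under inclusion.*

*Proof.* Fix $j,i,a$. Let $u$, $u'$, and $\bar x_{ji}$ denote $u^S_{ji}(a)$, $u^{S'}_{ji}(a)$, and $x_{ji}$, each decreased by $k/m$.

If $u'>u$, then the first maximum in the marginal value has increased. So $x$ attains it, and $u'\le\bar x_{ji}$ by (1). If $u'<u$, then the second maximum has increased. So $x$ attains that one, and $u'\ge\bar x_{ji}$. As $u'-u$ is an integer, in all cases

$$|u'-u|\le(u'-u)^2=2u'(u'-u)-(u'^2-u^2)\le2\bar x_{ji}(u'-u)-(u'^2-u^2).\tag{3}$$

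Now $u'-u$ equals $\theta(a_{-j},i)$ minus a term that does not depend on $i$, and $\sum_i\bar x_{ji}=0$. Therefore

$$\frac1m\sum_{j,i}\mathbb E_a\big[\bar x_{ji}(u'-u)\big]=\mathbb E_a\Big[\Big(x(a)-\frac{qk}m\Big)\theta\Big]=\mathbb E_a[h_{S'}\theta].$$

The last step holds because $x$ is the maximizer whenever $\theta>0$. Since $2h_{S'}\theta=h_{S'}^2-h_S^2+\theta^2$, summing (3) gives the first inequality.

For the second inequality, we must show that $\mathbb E\theta^2\le\Lambda\mathbb E\theta$. Pick $y\in S$ and let $Z=x(a)-y(a)$. This is a sum of independent centered variables $X_j$, not all identically zero. Each is a function of a uniform element of $[m]$, so $\mathbb EX_j^4\le m(\mathbb EX_j^2)^2$. Hence $\mathbb EZ^4\le2m(\mathbb EZ^2)^2$. By Cauchy–Schwarz and Hölder,

$$\Pr(\theta=0)\ge\Pr(Z<0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{8m}.$$

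For $t\ge0$, let $F=(\theta-t)_+$. Changing one $a_j$ changes $F$ by at most $2k$. Using $(\mathbb EF)^2\le\Pr(F>0)\,\mathbb EF^2$, and Efron–Stein with $Z_j=\min_{a_j}F$, we get

$$\frac{\mathbb EF^2}{8m}\le\operatorname{Var}F\le4k^2q\Pr(\theta>t).$$

By Cauchy–Schwarz again, $\mathbb E(\theta-t)_+\le k\sqrt{32mq}\,\Pr(\theta>t)$. Integrating over $t\ge0$ gives $\mathbb E\theta^2\le2k\sqrt{32mq}\,\mathbb E\theta\le\Lambda\mathbb E\theta$. ∎

**From votes to budgets.** Given $v$, list the range of $f$ as $x_0=f(v),x_1,x_2,\dots$ by nondecreasing price $b_r=d_{x_r}(v)$, breaking the remaining ties by a fixed order. Let $S^r=\{x_0,\dots,x_r\}$. Below, $\sum_r$ ranges over all $r\ge1$ with $b_r<B$.

**Lemma 5.** *Fix a district $j$ and the votes in all other districts. Let $G$ be a real function on nonempty sets of parliaments, and let $\omega:[0,B]\to[0,\infty)$ be continuous. Then, with $v_j$ as the variable,*

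$$\int_0^B\omega(b)\operatorname{TV}\big(G(S_b)\big)\,db\ \le\ \mathbb E_{v_j}\sum_r\omega(b_r)\,\big|G(S^r)-G(S^{r-1})\big|.$$

*Proof.* For $0<\epsilon<b\le B$, let $G_{b,\epsilon}(v)=\frac1\epsilon\int_{b-\epsilon}^bG(S_s(v))\,ds$. This function is Lipschitz, because there are finitely many $d_x$ and each is Lipschitz. Let $\tilde d_x$ be $d_x$ truncated to $[b-\epsilon,b]$. On the set of profiles with a given order $x_0,x_1,\dots$, we have

$$G_{b,\epsilon}=G(S^0)+\sum_{r\ge1}\frac{b-\tilde d_{x_r}}\epsilon\big(G(S^r)-G(S^{r-1})\big).$$

Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. Hence, almost everywhere,

$$\|\nabla G_{b,\epsilon}\|_*\le\frac1\epsilon\sum_{r:\ b-\epsilon<b_r<b}\big|G(S^r)-G(S^{r-1})\big|.$$

As $\epsilon\to0$, the functions $G_{b,\epsilon}$ converge boundedly and pointwise to $G(S_b)$. By (V1), $\operatorname{TV}(G(S_b))$ is at most the lower limit of the expectation of the right side. Multiply by $\omega(b)$, integrate over $b$, and apply Fatou's lemma. The claim follows by bounded convergence, since the average of $\omega$ over $(b_r,b_r+\epsilon)$ tends to $\omega(b_r)$. ∎

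*Proof of Theorem 1.* Let $\gamma<1/6$. We prove the bounds with multiples of $\gamma$ in place of $\gamma$, which suffices.

Let $\psi$ be a nonincreasing function from nonempty sets of parliaments to $[0,1]$. Write $\psi_r=\psi(S^r)$, and let $D_r$ and $\theta_r$ be the quantities of Lemma 4 for $S^{r-1}\subset S^r$. For fixed $j$, $b$, $a$, and votes outside district $j$, apply Lemma 2 to the functions $v_j\mapsto\psi(S_b(v))$ and $v_j\mapsto u_j^{S_b(v)}(a)$. Integrate against $\omega(b)$, average over $a$ and the other districts, and sum over $j$.

Lemma 3 bounds the faults. Lemma 5, with $G(S)=\psi(S)u^S_{ji}(a)$ and with $G=\psi$, bounds the total variations. Here we use

$$\big|\psi_ru_{ji}^{S^r}-\psi_{r-1}u_{ji}^{S^{r-1}}\big|\le\psi_r\big|u_{ji}^{S^r}-u_{ji}^{S^{r-1}}\big|+k(\psi_{r-1}-\psi_r).$$

With $K'=\max\{Km,\ 2Kmk/\eta,\ K+k\}$, we obtain

$$\int_0^B\omega(b)\,\mathbb E\Big[\psi(S_b)\Big((1-\gamma)\mu q-K'\big(W(S_b)+B\big)\Big)\Big]db\ \le\ \mathbb E\sum_r\omega(b_r)\Big(\psi_rD_r+K'q(\psi_{r-1}-\psi_r)\Big).\tag{4}$$

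Choose $c$ so small that $B\le cq$ implies

$$K'\big(\sqrt{2qB}+B\big)\le\gamma\mu q.\tag{5}$$

*Second statement.* Take $\psi\equiv1$ and $\omega\equiv1$. The $\theta_r$ are nonnegative and sum to $\operatorname{gain}_B$. By Lemma 4 and (2), the right side of (4) is at most

$$\mathbb E\,W(S_B)^2+\mathbb E\sum_r\theta_r^2\le2\,\mathbb E[\operatorname{gain}_B^2].$$

If $\mathbb E[\operatorname{gain}_B^2]\ge qB$, we are done. Otherwise $\mathbb EW(S_b)\le\sqrt{qB}$ for all $b\le B$. By (5), the left side of (4) is then at least $(1-2\gamma)\mu qB$.

*First statement.* Let $\lambda=\gamma/(K'q)$ and $\beta=(1-3\gamma)\lambda\mu q$. Take $\omega(b)=e^{\beta b}$ and

$$\psi(S)=\begin{cases}e^{-\lambda\Phi(S)}&\text{if }W(S)\le\sqrt{2qB},\\0&\text{otherwise.}\end{cases}$$

This function is nonincreasing, and $\psi_0=1$. If $\psi_r>0$, then Lemma 4 gives $\psi_{r-1}\ge\psi_r(1+\lambda D_r)$. So $\psi_rD_r\le(\psi_{r-1}-\psi_r)/\lambda$ in all cases. Let $I=\int_0^Be^{\beta b}\,\mathbb E\psi(S_b)\,db$. From (4), (5), and integration by parts,

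$$(1-2\gamma)\mu qI\le\frac{1+\gamma}\lambda\,\mathbb E\sum_re^{\beta b_r}(\psi_{r-1}-\psi_r)=\frac{1+\gamma}\lambda\Big(1-e^{\beta B}\,\mathbb E\psi(S_B)+\beta I\Big).$$

Since $(1+\gamma)\beta/\lambda\le(1-2\gamma)\mu q$, it follows that $\mathbb E\psi(S_B)\le e^{-\beta B}$.

We may assume that $B\ge144k^2m/\gamma^2$. If $W(S_B)\le(1-5\gamma)\sqrt{\mu qB}$, then (2) gives $\Phi(S_B)\le(1-4\gamma)\mu qB$, and so $\psi(S_B)\ge e^{-(1-4\gamma)\lambda\mu qB}$. By Markov's inequality,

$$\Pr_v\Big(W(S_B(v))\le(1-5\gamma)\sqrt{\mu qB}\Big)\le e^{-\gamma^2\mu B/K'}.\tag{6}$$

Finally, fix $v$. The gain has mean $W(S_B(v))$ over $a$, and changing one $a_j$ changes it by at most $2k$. By McDiarmid, it falls short of its mean by $\gamma\sqrt{\mu qB}$ with probability at most $2e^{-\gamma^2B/(2k^2)}$. ∎

The order of magnitude does not depend on the votes being exactly uniform.

**Corollary 1.** *Let the $v_j$ be independent, each with density at least $p>0$ relative to the uniform distribution. Under every system with barrier $\eta$, a uniformly random slate typically has $\operatorname{gain}_B\ge(1-\gamma)\sqrt{p\mu qB}$. Here $c$ may depend on $p$.*

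*Proof.* Each $v_j$ can be generated by drawing it uniformly with probability $p$, and from some other distribution otherwise. Let $J$ be the set of districts drawn uniformly. Typically $|J|\ge(1-\gamma)pq$. Condition on $J$ and on the votes outside $J$. Then $f$ induces a system on $J$ with barrier $\eta$, whose affordable parliaments are restrictions of members of $S_B(v)$.

Restricting parliaments to $J$ does not increase $W$. This follows from Jensen's inequality, because the expected number of seats of the slate outside $J$ is the same in all parliaments. Now apply (6) to the induced system, finish with McDiarmid as above, and rescale $\gamma$. ∎

### 3.3 Influence of the Threshold

Consider now a single nationwide district, and let $0<\tau\le1/2$. A *$\tau$-threshold system* is a Borel map from vote shares to seat shares in a finite parliament, with three properties:

* a party with vote share at most $\tau/2$ gets no seats;
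* a party with vote share at least $3\tau/2$ gets some seats;
* a party that gets seats has at least a $\tau/2$ share of them.

Between $\tau/2$ and $3\tau/2$, admission may depend on all votes in any way.

Let there be $q=\lfloor1/(2\tau)\rfloor$ small parties, whose shares are independent and uniform in $[0,2\tau]$. One further party receives the remaining votes. In a sufficiently large parliament, D'Hondt, Sainte-Laguë, and the largest-remainder method with threshold $\tau$ are then $\tau$-threshold systems, in both the top-choice and the second-chance mode.

For a uniformly random set of parties, let $\Gamma_\varepsilon$ be the largest increase in its joint seat share that can be obtained by moving less than an $\varepsilon$ share of the votes.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for this distribution, every $\tau$-threshold system, and all $0<\varepsilon\le c$, we have $\mathbb E[\Gamma_\varepsilon^2]\ge\varepsilon/512$. Moreover, with probability at least $1-2e^{-c\varepsilon/\tau}$ over the votes, the average of $\Gamma_\varepsilon$ over all coalitions is at least $\sqrt{\varepsilon/512}$.*

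*Proof.* Define an auxiliary system with $q$ districts, $m=2$, and $k=1$. A profile $v$ stands for the election in which small party $j$ has share $2\tau v_{j1}$. List 1 wins district $j$ exactly if party $j$ gets seats. This system has barrier $1/4$. An auxiliary campaign with budget $B=\varepsilon/(2\tau)$ moves less than an $\varepsilon$ share of the real votes. Since $q\ge1/(4\tau)$, we have $B\le2\varepsilon q$ and $qB\ge\varepsilon/(8\tau^2)$.

Let $\sigma_j=1$ for members of the coalition and $\sigma_j=-1$ for all other parties. For small parties, let $a_j=1$ exactly if $\sigma_j=1$. Let $s$ be the initial vector of seat shares, and let $Y$ be the set of changes to $s$ that auxiliary campaigns can produce. Each $y\in Y$ sums to zero, so $\Gamma_\varepsilon\ge\frac12\max_{y\in Y}\sum_j\sigma_jy_j\ge0$.

Put $\chi_j(t)=\min(s_j+t,\tau/2)-\min(s_j,\tau/2)$ for small parties, and $\chi_j=0$ for the remaining party. For small parties, $\chi_j(y_j)$ is $\tau/2$ times the change in the indicator that $j$ has seats. Hence

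$$\max_{y\in Y}\sum_j\sigma_j\chi_j(y_j)=\frac\tau2\operatorname{gain}_B(v,a).$$

Apply contraction with $F(t)=t_+$ and with $F(t)=t_+^2$. For every $v$, the first two moments of $\Gamma_\varepsilon$ are then at least those of $\frac\tau4\operatorname{gain}_B(v,a)$. Theorem 1 gives $\mathbb E[\operatorname{gain}_B^2]\ge qB/4$. By (6), typically $\mathbb E_a\operatorname{gain}_B\ge\sqrt{qB}/2$. Both claims follow, since $(\tau/4)^2\,qB/4\ge\varepsilon/512$. ∎

## 4 Maximum-Margin Mode

We now show that the constant in Theorem 1 is best possible. To flip a seat, a briber must push a district toward a rounding boundary. Our system places its boundaries so that the districts are, on average, never unusually close to them. The briber must therefore also pay for an equal movement away from the boundaries.

**Definition 2 (maximum-margin mode).** Let $0<\eta\le k/(2m)$. For every district $j$, the seed contains a uniformly random order of the lists and a uniformly random offset $\varphi_j\in[0,1)$, all independent. Number the lists in this order.

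1. Let $\pi_{ji}=k(v_{ji}-\eta)_+/\sum_l(v_{jl}-\eta)_+$, and let $z_{ji}=\pi_{j1}+\dots+\pi_{ji}$ for $0\le i\le m$. The numbers $z_{ji}$ with $0<i<m$ are called *cuts*.
2. With $g(p)=\{p\}(1-\{p\})$, choose the smallest *shift* $t\in[0,1)$ that maximizes $\sum_j\sum_{0<i<m}g(z_{ji}+\varphi_j+t)$.
3. Give list $i$ in district $j$ exactly $x^t(v)_{ji}=\lfloor z_{ji}+\varphi_j+t\rfloor-\lfloor z_{j,i-1}+\varphi_j+t\rfloor$ seats.

The *fixed-shift mode* omits step 2 and uses $t=0$. It is district-wise.

Step 3 is Grimmett's method [9]. It assigns $k$ seats per district and rounds each $\pi_{ji}$ up or down. As in that method, a weaker list may be rounded up while a stronger one is rounded down. Both modes have barrier $\eta$. Since $|\pi_{ji}-v_{ji}|\le m\eta$, every list is within $1+m\eta$ seats of its fair share. The objective in step 2 is piecewise quadratic with at most $(m-1)q$ breakpoints, so $O(q\log q)$ arithmetic operations suffice.

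**Example 2 (choosing the shift).** Let $m=2$ and $k=1$, with zero offsets and three districts whose cuts are $0.2$, $0.49$, and $0.9$. Rounding to the nearest integer leaves the second cut at distance $0.01$ from the boundary. Step 2 chooses $t\approx0.303$. This gives the same parliament, but every cut is now more than $0.2$ from the boundary.

Let $L=k/(k-m\eta)\le2$. Each cut is an $L$-Lipschitz function of its district's votes. Indeed, it has the form $kA/(A+A')$, where $A,A'\ge0$ are $1$-Lipschitz and $A+A'\ge k-m\eta$.

**Theorem 3.** *There is $C=C(m,k)$ such that, for every $0<\eta\le k/(2m)$ and every slate, the following hold typically over the seed and a uniformly random profile.*

1. *In the maximum-margin mode, $\operatorname{gain}_B\le(1+C\eta)\sqrt{\mu qB}$.*
2. *In the fixed-shift mode, $\operatorname{gain}_B\le(1+C\eta)\sqrt{2\mu qB}$.*

*Proof.* After the lists are renumbered, $v$, $a$, and the offsets are independent and uniform. Constants hidden in $O(\cdot)$ depend only on $m$ and $k$. We start with the first statement. Put

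$$R=\sqrt{LB/(\mu q)},\qquad\rho=(2m+9)R,\qquad\zeta=\eta\sqrt{qB}.$$

By choosing $c$ small, we may assume that $\rho<1/8$ and $R\le\eta$.

*The initial profile.* Let $J_l=\{j:a_j=l\}$. Let $J_*$ be the set of districts with two cuts whose difference is within $2\rho$ of an integer. With probability $1-O(\eta)$, all lists of a given district exceed $\eta$. Conditioned on this, $\pi_j$ is uniform on $\Delta$, so the difference of two cuts has bounded density. A district thus lies in $J_*$ with probability $O(\eta)$. By McDiarmid, typically $|J_*|=O(\eta q+\zeta)$ and $|J_l|\le q/m+\zeta$ for all $l$.

Given $v$, $a$, and $i$, the points $z_{ji}+\varphi_j$ are independent and uniform modulo $1$. By DKW, the following therefore also holds typically.

> **(U)** For all $0\le i\le m$ and all $J\in\{J_1,\dots,J_m,J_*\}$, every arc of length $s$ contains $|J|s\pm\zeta$ of the points $z_{ji}+\varphi_j$ with $j\in J$.

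We assume these properties from now on. By (U), $\sum_{j\in J_l}\{z_{ji}+\varphi_j+t\}=|J_l|/2\pm\zeta$ for every $t$. Hence $x^t(v)(a)=\sum_j\pi_{j,a_j}+O(\zeta)$ for every $t$. In other words, changing the shift alone is worth only $O(\zeta)$ seats.

Now let $\|v'-v\|<B$, and let $t$ be the shift chosen for $v'$. It suffices to bound $\sum_j\ell_j$, where $\ell_j=x^t(v')_{j,a_j}-x^t(v)_{j,a_j}$. For a cut $e$, let $p_e$ and $p'_e$ be its positions $z_{ji}+\varphi_j+t$ under $v$ and $v'$. Cuts in district $j$ move by at most $b_j=L\|v'_j-v_j\|$, and $\sum_jb_j\le LB$.

*The margin condition.* Let $T(p)=(R-\operatorname{dist}(p,\mathbb Z))_+$. A direct calculation gives

$$g(p)-\tfrac12\big(g(p+R)+g(p-R)\big)=R^2-T(p).$$

For $v'$, the shift $t$ is at least as good as $t\pm R$. So $\sum_eT(p'_e)\le(m-1)qR^2$. By (U), we have $\sum_eT(p_e)\ge(m-1)qR^2-O(\zeta R)$. Let $\delta_j$ be the sum of $T(p'_e)-T(p_e)$ over the cuts of district $j$. Then

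$$\sum_j\delta_j\le O(\zeta R).\tag{7}$$

*One district.* Call a cut *active* if it bounds the slate's list. If it is the list's upper cut, let $r_e=1-\{p_e\}$. If it is the lower cut, let $r_e=\{p_e\}$. This is how far the cut must move to produce a seat. Call a cut *near* if $\operatorname{dist}(p_e,\mathbb Z)<\rho$, and call a district *exceptional* if it has at least two near cuts. We claim that

$$\ell_j\le\frac{b_j+\delta_j}{2R}+\sum_{e\text{ active in }j}\Big(1-\frac{r_e}R\Big)_++(m+1)\,\mathbf 1[j\text{ exceptional}].\tag{8}$$

We always have $\delta_j\ge-mR$ and $\ell_j\le2b_j+2$.

*Case 1:* $b_j\ge(2m+8)R$. Then $b_j/(4R)$ is at least $2b_j$ and also at least $m/2+2$. So the first term on the right of (8) is at least $2b_j+2$.

*Case 2:* $b_j<(2m+8)R$ and $j$ is exceptional. Then $\ell_j\le2\le(m+1)-m/2$.

*Case 3:* $b_j<(2m+8)R$ and $j$ is not exceptional. Cuts that are not near stay at distance more than $R$ from $\mathbb Z$, so they affect neither $\ell_j$ nor $\delta_j$. Hence $\delta_j\ge-b_j$ and $\ell_j\le1$. This proves (8) if $\ell_j\le0$. If $\ell_j=1$, the near cut $e$ is active and reaches the integer at distance $r_e\le b_j<1/8$. Then $T(p_e)=(R-r_e)_+$ and $T(p'_e)\ge R-(b_j-r_e)$. So $b_j+\delta_j\ge2\min(r_e,R)$, and the right side of (8) is at least $1$.

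*Summing up.* Exceptional districts lie in $J_*$ and have a near cut. By (U), their number is $O(\rho|J_*|+\zeta)=O(\zeta)$. The active cuts form $2(m-1)$ families covered by (U), each of size at most $q/m+\zeta$. The middle terms of (8) therefore sum to at most $\mu qR/2+O(\zeta)$. Together with (7), this gives

$$\sum_j\ell_j\le\frac{LB}{2R}+\frac{\mu qR}2+O(\zeta)=\sqrt{L\mu qB}+O\big(\eta\sqrt{qB}\big).$$

Since $L=1+O(\eta)$, the first statement follows.

For the second statement, take $t=0$ and $R=\sqrt{2LB/(\mu q)}$. The same three cases prove (8) with $b_j/R$ as the first term; in Case 3, this uses only $b_j\ge r_e$. The sum becomes $LB/R+\mu qR/2+O(\zeta)=\sqrt{2L\mu qB}+O(\zeta)$. ∎

Theorem 3 holds for every slate, whereas Theorem 1 holds for almost every slate. The latter restriction is necessary.

**Example 3 (protecting a known party).** Let $m=2$, and let list 1 belong to the same party in every district. With $\pi$ as in step 1, put $Z_j=\pi_{11}+\dots+\pi_{j1}$, and give this party $\lfloor Z_j\rfloor-\lfloor Z_{j-1}\rfloor$ seats in district $j$. This system has barrier $\eta$. The party holds $\lfloor Z_q\rfloor$ seats in total, so its gain is at most $LB+1$. By Theorem 1, when $1\ll B\ll q$, no system with a barrier can offer such protection against more than a vanishing fraction of all slates.

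## 5 Conclusion and Future Work

We have determined how well an electoral system with a barrier can resist strategic campaigns in uniformly random multi-district elections. Table 1 summarizes the answer. In our models, the amplification of small campaigns by districts and by thresholds cannot be removed, although coordinating the districts doubles the price of seats.

| Systems with a barrier | Unavoidable gain | Attained as $\eta\to0$ by |
|---|---|---|
| fixed district-wise rules | $\sqrt{2\mu qB}$ (Prop. 1) | fixed-shift mode (Thm. 3) |
| all systems | $\sqrt{\mu qB}$ (Thm. 1) | maximum-margin mode (Thm. 3) |

*Table 1: Seats gained by a random slate, up to factors $1\pm o(1)$, for uniformly random votes, fixed $m$ and $k$, and $1\ll B\ll q$.*

Several questions remain. The constant $c$ in Theorem 1 comes from a compactness argument, and explicit values would be needed to draw numerical conclusions for a real parliament. The theorem also shows only that campaigns exist. Is there an efficiently computable system under which they are hard to find on average? Finally, it would be interesting to determine the best constant for a fixed large barrier, for nationwide thresholds, and for votes that are correlated across districts.

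## References

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] H. Barr, E. Hartman, Y. Aumann, and S. Kraus. Coalition tactics: Bribery and control in parliamentary elections. arXiv:2601.07279, 2026.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *Proceedings of SODA*, 2020.

[5] R. Bredereck, P. Faliszewski, M. Furdyna, A. Kaczmarczyk, J. Kaczmarek, M. Lackner, C. Laußmann, J. Rothe, and T. Seeger. How to tamper with a parliament: Strategic campaigns in apportionment elections. *Journal of Computer and System Sciences*, 155:103700, 2026. arXiv:2601.15855.

[6] T. Delemazure, R. Freeman, J. Lang, J.-F. Laslier, and D. Peters. Reallocating wasted votes in proportional parliamentary elections with thresholds. arXiv:2503.17156, 2025.

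[7] P. Faliszewski, G. Gawron, and B. Kusek. Robustness of approval-based multiwinner voting rules. arXiv:2601.19706, 2026.

[8] P. Faliszewski, E. Hemaspaandra, and L. Hemaspaandra. How hard is bribery in elections? *Journal of Artificial Intelligence Research*, 35:485–532, 2009.

[9] G. Grimmett. Stochastic apportionment. *American Mathematical Monthly*, 111(4):299–307, 2004.

[10] S. Heilman. Designing stable elections: A survey. arXiv:2006.05460, 2020.

[11] G. Kehne, U. Schmidt-Kraepelin, and K. Sornat. Robust committee voting, or the other side of representation. arXiv:2506.18643, 2025.

[12] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *Proceedings of FOCS*, 2008.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

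[15] E. Mossel, A. Procaccia, and M. Rácz. A smooth transition from powerlessness to absolute power. *Journal of Artificial Intelligence Research*, 48:923–951, 2013.

[16] E. Mossel and M. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica*, 35(3):317–387, 2015.

[17] T. Raducha, J. Klamut, R. Cremades, P. Bouman, and M. Wiliński. Vulnerability of democratic electoral systems. arXiv:2308.10066, 2023.

[18] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837, 2023.

[19] L. Xia. The impact of a coalition: Assessing the likelihood of voter influence in large elections. arXiv:2202.06411, 2022.
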